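\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\W}{\mathbb{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Time-uniform error bounds for the global extended-rational Arnoldi approximation of the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifts for the rational Krylov approximation of $e^{-tA}V$ are often selected through the largest residual norm $\eta$ of the shifted linear systems along the imaginary axis. We study how well $\eta$ controls the error at all times, for real $A$ and $V$ and $m$ shifts closed under conjugation. If $A$ is symmetric positive definite and the shifts are real and outside its spectral interval, we prove a bound that is smaller than $\eta$ and tends to zero for small and for large $t$. If the numerical range of $A$ and the negatives of the shifts lie in the sector $\{z\ne0:|\arg z|\le\pi/6\}$, the error is at most an absolute constant times $\eta$. In every wider sector no such constant exists. For unrestricted shifts and matrices with positive definite symmetric part, the best constant is $\pi^{-1}\log m+O(1)$, and symmetric matrices already require it. These results sharpen, extend and correct an estimate of Bentbib, El Ghomari and Jbilou.
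\end{abstract}

\section{Introduction}
Given $A\in\R^{n\times n}$ and a block $V\in\R^{n\times p}$, we consider the approximation of $e^{-tA}V$ for all $t\ge0$ from a single subspace. The global extended-rational Arnoldi method of Bentbib, El Ghomari and Jbilou \cite{BEJ} uses shifts $s_1,\dots,s_m$ and a subspace of dimension $2m$. It produces an approximation $U_{2m}(t)$ and Ritz values $\theta_1,\dots,\theta_{2m}$. Set
\[
E(t)=e^{-tA}V-U_{2m}(t),\qquad
g(z)=\frac{(z-\theta_1)\cdots(z-\theta_{2m})}{(z-s_1)\cdots(z-s_m)}.
\]
For a positive matrix with spectrum in $[0,\infty)$, Theorem 2 of \cite{BEJ} asserts that
\begin{equation}\label{old}
\sup_{t\ge0}\|E(t)\|_F\le\eta:=\|g(A)V\|_F\sup_{s\in i\R}\frac1{|g(-s)|}.
\end{equation}
The interest of this inequality is that it reduces the choice of shifts to a scalar problem that does not involve $t$. However, the argument in \cite{BEJ} takes the maximum of one factor out of an oscillatory integral while keeping the cancellation in the other factor. We will see that \eqref{old} is false without a restriction on the shifts.

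The passage from shifted systems to the exponential underlies the shift selection of Druskin, Knizhnerman and Zaslavsky \cite{DKZ} and of Druskin, Lieberman and Zaslavsky \cite{DLZ}. G\"uttel and Shao \cite{GS} recently used nodal functions of the same kind to select real poles for a time interval. The closest rigorous estimate known to us is due to Massei and Robol \cite[Lemma 3.5]{MR}. For a polynomial $P$ of degree $\ell$ with all its zeros in $[a,b]\subset(0,\infty)$, they bound the inverse Laplace transform of $P(s)/(sP(-s))$ by
\[
2.23+\frac2\pi\log\Big(4\ell\sqrt{\frac b{\pi a}}\Big).
\]
Their experiments suggest that the bound $1$ holds \cite[Remark 3.7]{MR}. In that setting the poles mirror the zeros, whereas the Ritz values in \eqref{old} are not prescribed.

Other a posteriori bounds use defect integrals \cite{JAK}, contour integrals of residuals \cite{Sim}, or explicit error formulas \cite{MR2}. They are evaluated for a given function or time, and may then be smaller than a bound through the maximum of $1/|g|$. Our question is what this maximum guarantees.

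We work with real data and shifts closed under conjugation, and obtain three results.
\begin{enumerate}
\item If $A$ is symmetric and the shifts are real and outside $[\lambda_{\min},\lambda_{\max}]$, then for all $t\ge0$ and $\gamma>-\lambda_{\min}$,
\[
\|E(t)\|_F\le e^{\gamma t}\|g(A)V\|_F\max_{\omega\in\R}
\frac{|\omega|}{|\lambda_{\min}+\gamma+i\omega|\,|g(-\gamma-i\omega)|}.
\]
For positive definite $A$, the choice $\gamma=0$ already improves \eqref{old}. The bound $1$ suggested in \cite{MR} is a special case of the underlying scalar inequality.
\item For nonsymmetric $A$, the case $\gamma=0$ holds up to an absolute constant if the numerical range and the points $-s_j$ lie in $\{z\neq0:|\arg z|\le\pi/6\}$. Here $\lambda_{\min}$ refers to the symmetric part of $A$. The angle $\pi/6$ cannot be increased.
\item If the symmetric part of $A$ is positive definite and the shifts are otherwise unrestricted, the best factor to insert in \eqref{old} is $\pi^{-1}\log m+O(1)$.
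\end{enumerate}

Section 2 fixes the notation and derives a formula for the error. The upper bounds are proved in Section 3. Section 4 gives the examples that establish their optimality.

\section{The global extended-rational Arnoldi approximation}
\subsection{Preliminaries and notation}
The space $\R^{n\times p}$ carries the Frobenius inner product. Throughout, the polynomial $q(z)=\prod_{j=1}^m(z-s_j)$ is real, $q(A)$ is invertible, and the extended-rational Krylov subspace
\[
\mathcal K=\{P(A)q(A)^{-1}V:\ P\in\R[z],\ \deg P<N\},\qquad N=2m,
\]
has dimension $N$. Let $\mathcal P$ be the orthogonal projector onto $\mathcal K$ and let $\mathcal T=\mathcal PA|_{\mathcal K}$. The Arnoldi process computes the matrix of $\mathcal T$ in an orthonormal basis, and $U_{2m}(t)=e^{-t\mathcal T}V$. The Ritz values are the zeros of the characteristic polynomial $\chi$ of $\mathcal T$. They belong to the numerical range
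\[
\W(A)=\{x^*Ax:x\in\mathbb C^n,\ \|x\|=1\}.
\]
The proofs of the upper bounds use only $N>m$, so they also apply to ordinary rational Krylov subspaces.

We write $\mu$ for the smallest eigenvalue of $(A+A^T)/2$, and put
\[
H(s)=\frac{q(-s)}{\chi(-s)},\qquad Z=g(A)V,\qquad \|H\|_\infty=\sup_{\omega\in\R}|H(i\omega)|.
\]
Thus $\eta=\|Z\|_F\|H\|_\infty$. For $\gamma>-\mu$ define
\begin{equation}\label{etag}
\eta_\gamma=\|Z\|_F\max_{\omega\in\R}\frac{|\omega|\,|H(\gamma+i\omega)|}{|\mu+\gamma+i\omega|}.
\end{equation}
If moreover $\mu,\gamma\ge0$, the maximum principle gives $\eta_\gamma\le\eta$. If $\mu>0$ and $Z\ne0$, then $\eta_0<\eta$.

Let $S_\alpha=\{z\ne0:|\arg z|\le\alpha\}$. The open upper half-plane is denoted by $\Cp$, and its closure is taken in the Riemann sphere. For a proper rational function $H$, the step response $u_H$ is the inverse Laplace transform of $H(s)/s$. We will use the following known results, in which $F$ is entire.
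\begin{enumerate}
\item (von Neumann \cite{vN}.) If $\mu\ge0$, then $\|F(A)\|_2\le\sup_{\Re z\ge0}|F(z)|$.
\item (Crouzeix and Palencia \cite{CP}.) $\|F(A)\|_2\le(1+\sqrt2)\max_{\W(A)}|F|$. The constant has since been lowered to $2$, see \cite{LS}, but we do not need this.
\item (Spijker \cite{Sp}.) If $H$ is rational of degree at most $N$ and bounded on $i\R$, then $\int_\R|H'(i\omega)|\,d\omega\le2\pi N\|H\|_\infty$.
\end{enumerate}

\subsection{Description of the error}
The next lemma restates the known formula for the residuals of the shifted systems; see \cite{BEJ,DLZ,MR2}. We include its short proof.

\begin{lemma}\label{rep}
Let $h$ be the inverse Laplace transform of $H$. Then $E(t)=F_t(A)Z$, where
\begin{equation}\label{Ft}
F_t(\lambda)=\int_0^th(x)e^{-\lambda(t-x)}dx
=\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}\frac{e^{st}H(s)}{s+\lambda}\,ds,
\end{equation}
and the line of integration lies to the right of all poles.
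\end{lemma}
\begin{proof}
Let $X=q(A)^{-1}V$. We have $\mathcal T^jX=\mathcal PA^jX$ for $j\le N$, so $\mathcal PZ=\chi(\mathcal T)X=0$. For large real $s$, the polynomial $q(z)-H(s)\chi(z)$ vanishes at $z=-s$. Hence $V-H(s)Z=(A+sI)Y$ with $Y\in\mathcal K$. Applying $\mathcal P$ gives $Y=(\mathcal T+sI)^{-1}V$. The Laplace transform of $E$ is therefore
\[
(A+sI)^{-1}V-Y=H(s)(A+sI)^{-1}Z.\qedhere
\]
\end{proof}

\section{Error bounds for the approximation of $e^{-tA}V$}
\subsection{Symmetric matrices}
The main step is an inequality for rational functions with real zeros and poles. Its proof cuts the half-plane along the curves on which the function is real. This decomposition was used by Eremenko and Gabrielov \cite{EG} for a different purpose.

\begin{lemma}\label{real}
Let $p_1\le p_2<0<p_3$, and let $G$ be a real rational function with $G(0)=G(\infty)=0$. Assume that its poles lie in $[p_1,p_2]\cup\{p_3\}$ and its finite zeros lie in $(-\infty,p_1)\cup(p_2,p_3)$. Then
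\[
u:=\frac1{2\pi i}\int_{-i\infty}^{i\infty}G(s)\frac{ds}s
\qquad\text{satisfies}\qquad |u|\le\|G\|_\infty.
\]
\end{lemma}
\begin{proof}
We may assume $u\ne0$.

\emph{Step 1: critical points.} If $G$ has $k$ distinct finite zeros and poles, the numerator of $G'/G$ has degree at most $k-1$. These points bound $k-1$ consecutive intervals, of which at most three join a zero to a pole. Each of the others contains a zero of $G'/G$. Thus $G$ has at most three nonreal critical points. By symmetry it has at most one in $\Cp$, counted with multiplicity.

\emph{Step 2: descents.} The form $G(s)\,ds/s$ is holomorphic at $0$ and at $\infty$. On $\overline{\Cp}$ with the poles removed, define the continuous function
\[
J(s)=\frac1\pi\Im\int_0^sG(z)\frac{dz}z .
\]
It is constant on each arc of $\R\cup\{\infty\}$ that contains no pole, and $J(\infty)=u$. Hence $J=0$ at the zeros in $(p_2,p_3)$, and $J=u$ at all other zeros.

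Suppose that $0\le\omega\le\infty$ and that $G(i\omega)$ is real. A \emph{descent} from $i\omega$ is a continuous path $s:[0,1]\to\overline{\Cp}$ with $s(1)=i\omega$ and $G(s(x))=xG(i\omega)$. Its \emph{label} is $J(s(0))\in\{0,u\}$. A descent exists: lift the real segment through the branched covering $G$, and reflect the parts that lie in the lower half-plane. Descents from $0$ and $\infty$ are constant and have labels $0$ and $u$.

For $0<\omega<\infty$ a descent is smooth except at finitely many $x$, and along it $dJ=\pi^{-1}xG(i\omega)\,d\arg s(x)$. Integration by parts gives
\[
J(i\omega)-J(s(0))=\frac{G(i\omega)}\pi\Big(\frac\pi2-\int_0^1\arg s(x)\,dx\Big).
\]
The last integral lies in $[0,\pi]$. If two descents from the same point have different labels, subtraction yields $|u|\le|G(i\omega)|$ and we are done. We may therefore assume that the label depends only on $\omega$.

Since $u\ne0$, the function $G(i\omega)$ is real for only finitely many $\omega$. Two consecutive such values $\omega'<\omega''$ in $[0,\infty]$ have different labels.

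\emph{Step 3: reduction to degree two.} After replacing $G$ by $-G$ if necessary, the open segment $\Gamma$ from $i\omega'$ to $i\omega''$ lies in a component $D\subset\Cp$ of $G^{-1}(\Cp)$. The map $G:D\to\Cp$ is proper, say of degree $d$, and has $b\le1$ critical points. By the Riemann--Hurwitz formula, $d-b$ is the Euler characteristic of $D$, which is at most $1$. So $(d,b)$ is $(1,0)$ or $(2,1)$, and $D$ is simply connected.

Let $\varphi:\Cp\to D$ be conformal. Then $G_0=G\circ\varphi$ is a proper self-map of $\Cp$. It is thus a real rational function of degree $d$ whose zeros and poles are simple and interlace on $\R\cup\{\infty\}$. The cluster set of $\varphi$ at a boundary point $x$ is connected and lies in the finite set $G^{-1}(G_0(x))$, so $\varphi$ extends continuously to $\overline{\Cp}$. For the same reason the path $\varphi^{-1}(\Gamma)$ has endpoints $x',x''\in\R\cup\{\infty\}$, which are not poles of $G_0$.

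The poles of $G_0$ cut $\R\cup\{\infty\}$ into $d$ arcs, and $G_0$ maps each arc bijectively onto $\R$. Moving from $x'$ or $x''$ to the zero in its arc, and applying $\varphi$, gives a descent. Since the labels differ, $d=2$ and $x',x''$ lie in different arcs. Normalize $\varphi$ so that the zeros of $G_0$ are $0$ and $\infty$. Then, with $\kappa,a_1,a_2>0$,
\[
G_0(\xi)=\kappa\Big(\frac{a_2}{a_2-\xi}-\frac{a_1}{a_1+\xi}\Big)
=\frac{\kappa(a_1+a_2)\xi}{(a_1+\xi)(a_2-\xi)}.
\]
The path $\varphi^{-1}(\Gamma)$ must cross the semicircle with diameter $[-a_1,a_2]$. On this semicircle $|a_1+\xi||a_2-\xi|=(a_1+a_2)\Im\xi$, so $|G_0|\ge\kappa$ there. Consequently $\kappa\le\|G\|_\infty$.

\emph{Step 4: evaluation.} The function $L=\log\varphi$ satisfies $0<\Im L<\pi$. By the Poisson representation,
\[
L'(\xi)=\int_\R\frac{v(x)\,dx}{(x-\xi)^2}\qquad\text{with }0\le v\le1.
\]
The values of $J$ at $\varphi(0)$ and $\varphi(\infty)$ are $0$ and $u$ in some order. Therefore
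\[
\pm u=\frac1\pi\Im\int_0^{i\infty}G_0L'\,d\xi
=\int_\R v(x)\Big(\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{G_0(\xi)\,d\xi}{(x-\xi)^2}\Big)dx .
\]
Fubini's theorem applies because $\int_0^\infty|G_0(iy)|\,dy/y<\infty$. Closing the inner contour on the side opposite to $x$, we obtain
\[
\pm u=\kappa\Big(\int_{-\infty}^0\frac{a_2v(x)}{(a_2-x)^2}dx-\int_0^\infty\frac{a_1v(x)}{(a_1+x)^2}dx\Big).
\]
Both integrals lie in $[0,1]$. Hence $|u|\le\kappa\le\|G\|_\infty$.
\end{proof}

\begin{theorem}\label{sym}
Assume that $A$ is symmetric and that the shifts are real and lie outside $[\lambda_{\min},\lambda_{\max}]$. Then
\begin{equation}\label{new}
\|E(t)\|_F\le\inf_{\gamma>-\lambda_{\min}}e^{\gamma t}\eta_\gamma,\qquad t\ge0.
\end{equation}
In particular, \eqref{old} holds for these shifts if $A$ is positive semidefinite. It holds with $\eta_0$ in place of $\eta$ if $A$ is positive definite.
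\end{theorem}
\begin{proof}
Fix $t>0$, $\gamma>-\lambda_{\min}$ and $\lambda\in[\lambda_{\min},\lambda_{\max}]$. For large integers $k$, the function
\[
G_k(s)=\frac{sH(\gamma+s)}{s+\gamma+\lambda}\Big(1-\frac{ts}k\Big)^{-k}
\]
satisfies the hypotheses of Lemma \ref{real} with $p_1=-\lambda_{\max}-\gamma$, $p_2=-\lambda_{\min}-\gamma$ and $p_3=k/t$. On $i\R$ the last factor has modulus at most $1$ and converges to $e^{st}$. By \eqref{Ft} and dominated convergence,
\begin{equation}\label{scalar}
|F_t(\lambda)|\le e^{\gamma t}\max_{\omega\in\R}\frac{|\omega|\,|H(\gamma+i\omega)|}{|\lambda+\gamma+i\omega|}.
\end{equation}
The right-hand side decreases with $\lambda$. Lemma \ref{rep} and the spectral theorem now give \eqref{new}. For the last two assertions, let $\gamma\downarrow0$ and take $\gamma=0$, respectively.
\end{proof}

For positive definite $A$, the gain over \eqref{old} can be arbitrarily large. The choice $\gamma=1/t$ gives a bound $O(t^m)$ as $t\to0$, and any admissible $\gamma<0$ gives exponential decay as $t\to\infty$. There is also a gain uniformly in time. For example, if all $s_j\le-\lambda_{\max}$, then $|H(i\omega)|\le|H(0)|(1+\omega^2/\lambda_{\max}^2)^{-m/2}$, and so
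\[
\eta_0\le\frac{\lambda_{\max}}{\lambda_{\min}\sqrt m}\,\eta .
\]

The proof of \eqref{scalar} uses only the location of the zeros and poles of the strictly proper function $H$. Let $P$ have only positive zeros, and apply it to $H(s)=P(s)/(P(-s)(1+\delta s))$, with $\lambda=\lambda_{\min}=0$ and $\lambda_{\max}$ large. Letting $\gamma\downarrow0$ and $\delta\downarrow0$ shows that the step response of $P(s)/P(-s)$ is bounded by $1$. This confirms the observation in \cite[Remark 3.7]{MR}.

The theorem also applies to functions such as $z^{-1/2}$ and $e^{-\sqrt z}$.

\begin{corollary}
Under the assumptions of Theorem \ref{sym}, let $f(z)=\int_0^\infty e^{-tz}d\rho(t)$ with a positive measure $\rho$. If $\gamma>-\lambda_{\min}$ and the integral converges at $z=-\gamma$, then
\[
\|f(A)V-f(\mathcal T)V\|_F\le f(-\gamma)\,\eta_\gamma .
\]
\end{corollary}
\begin{proof}
Integrate $\|E(t)\|_F\le e^{\gamma t}\eta_\gamma$ with respect to $\rho$.
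\end{proof}

\subsection{Matrices with numerical range in a sector}
Lemma \ref{real} does not apply to nonreal Ritz values. We use instead the convexity of the phase of $H(i\omega)$, together with an estimate of van der Corput type. In this subsection $X\lesssim Y$ means $X\le CY$. The constant $C$ is absolute, except in the next lemma, where it depends on $K$.

\begin{lemma}\label{block}
Let $a,\psi\in C^2[R,2R]$ be real, with $a\le0$, $\psi'$ monotone and $\omega|\psi'(\omega)|\ge\nu>0$. Suppose that a real polynomial $Q(\omega)=q_1\omega^2+q_2\omega^4$ satisfies $\omega|(\omega a'-Q)'|\le K\nu$ on $[R,2R]$. Then, with $\beta=|q_1|R^2+|q_2|R^4$,
\[
\Big|\int_R^{2R}e^{a+i\psi}\frac{d\omega}\omega\Big|\lesssim\min\{\nu^{-1},\beta^{-1/3}\}.
\]
\end{lemma}
\begin{proof}
Add a constant to $Q$ so that $\omega a'-Q$ vanishes at $R$. Then $|\omega a'-Q|\le K\nu$. Put $\Lambda=\omega(a'+i\psi')$. On any subinterval $I$ where $|Q|+\nu\ge\delta>0$, we have
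\[
|\Lambda|\gtrsim\delta+|Q|+R|\psi'|,\qquad
|\Lambda'|\lesssim|Q'|+R|\psi''|+|\Lambda|/R .
\]
Since $|\psi'|$ is monotone and $|Q|$ has at most four monotone pieces, it follows that $\int_I|\Lambda'||\Lambda|^{-2}d\omega\lesssim1/\delta$. Our integrand equals $\Lambda^{-1}d(e^{a+i\psi})$, so integration by parts bounds its integral over $I$ by $C/\delta$. The choice $\delta=\nu$ proves the first bound.

For the second, let $\beta>0$ and take $\delta=\beta^{1/3}$. As a quadratic polynomial in $\omega^2/R^2\in[1,4]$, $Q$ has maximum modulus $\gtrsim\beta$. By the Remez inequality, the set $\{|Q|<\delta\}$ has $d\omega/\omega$-measure $\lesssim(\delta/\beta)^{1/2}=\beta^{-1/3}$. Its complement consists of at most three intervals, each of which contributes at most $C/\delta$.
\end{proof}

\begin{lemma}\label{sector}
Let $H$ be a real, strictly proper rational function with poles in $-S_{\pi/6}$ and finite zeros in $S_{\pi/6}\cup\{0\}$. Then $|u_H(t)|\lesssim\|H\|_\infty$ for all $t>0$.
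\end{lemma}
\begin{proof}
Normalize $\|H\|_\infty=1$. Write $H(s)=c_0\prod_\zeta(s-\epsilon\zeta)^\epsilon$, where $\zeta\in S_{\pi/6}\cup\{0\}$, and $\epsilon=\epsilon_\zeta$ is $1$ for a zero and $-1$ for a pole. For real $\omega$,
\begin{equation}\label{mod}
\tfrac{\sqrt3}2(|\zeta|^2+\omega^2)\le|\zeta^2+\omega^2|\le|\zeta|^2+\omega^2 .
\end{equation}
Let $G(s)=e^{st}H(s)$. For every $r>0$,
\begin{equation}\label{contour}
u_H(t)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}G(re^{i\vartheta})\,d\vartheta+\frac1\pi\Im\int_r^\infty G(i\omega)\frac{d\omega}\omega .
\end{equation}

\emph{Step 1: phase and amplitude.} Write $G(i\omega)=e^{a+i\psi}$ for $\omega>0$. By conjugate symmetry,
\[
\omega a'=\sum_\zeta\frac{\epsilon\omega^2}{\zeta^2+\omega^2},\qquad
\psi'=t-\tau,\qquad \tau=\sum_\zeta\tau_\zeta,\qquad
\tau_\zeta(\omega)=\Re\frac\zeta{\zeta^2+\omega^2}.
\]
If $\zeta=\rho e^{i\phi}$, then $\cos3\phi\ge0$, and hence
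\[
-\tau_\zeta'(\omega)=2\omega\frac{\rho^5\cos3\phi+(2\rho^3\omega^2+\rho\omega^4)\cos\phi}{|\zeta^2+\omega^2|^4}
\ge\frac{\sqrt3\,\rho\,\omega^3}{(\rho^2+\omega^2)^3}.
\]
In particular, $\psi'$ is increasing. Let $\omega\le R/2$. Integrate this inequality over $[y,2y]$, with $y=\max\{\omega,\rho/2\}$ if $\rho\le R$ and $y=R/2$ otherwise. This gives
\begin{equation}\label{drop}
\tau_\zeta(\omega)-\tau_\zeta(R)\gtrsim
\begin{cases}|\zeta|/(|\zeta|^2+\omega^2),&|\zeta|\le R,\\ R^4|\zeta|^{-5},&|\zeta|>R.\end{cases}
\end{equation}
Define
\[
\nu_R(\omega)=\sum_{|\zeta|\le R}\frac{|\zeta|\omega}{|\zeta|^2+\omega^2}+\sum_{|\zeta|>R}\frac{\omega R^4}{|\zeta|^5},\qquad
Q_R(\omega)=\sum_{|\zeta|>R}\epsilon\Big(\frac{\omega^2}{\zeta^2}-\frac{\omega^4}{\zeta^4}\Big).
\]
The polynomial $Q_R$ is real, and $\nu_R$ varies by at most a factor $2$ on any interval $[y,2y]$. We have
\begin{align}
\omega(\tau(\omega)-\tau(R))&\gtrsim\nu_R(\omega)&&(\omega\le R/2),\label{ph}\\
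\omega|(\omega a'-Q_R)'|&\lesssim\nu_R(\omega)&&(\omega\le2R).\label{am}
\end{align}
The first inequality follows from \eqref{drop}. For the second, use \eqref{mod} when $|\zeta|\le R$. When $|\zeta|>R$, use $|(1+z)^{-2}-1+2z|\le3|z|^2$ for $z=\omega^2/\zeta^2$, which has positive real part.

\emph{Step 2: high frequencies.} The function $\omega\psi'(\omega)$ tends to $0$ at $0$ and to $+\infty$ at infinity. After rescaling $s$ and $t$, we may assume that $\psi'(1)=1$, that is, $t=1+\tau(1)$.

For $R\ge2$ put $\nu=R\psi'(R)$. Then $\nu\ge R$ and $\nu\ge R(\tau(R/2)-\tau(R))$. By \eqref{ph} and \eqref{am}, Lemma \ref{block} applies on $[R,2R]$ with $Q=Q_R$ and an absolute $K$. This interval contributes $O(1/R)$ to \eqref{contour}. Summing over $R=2,4,8,\dots$ shows that $[2,\infty)$ contributes $O(1)$.

\emph{Step 3: low frequencies.} Write $Q_1=q_1\omega^2+q_2\omega^4$. Let $r_0\le1/2$ be a small absolute constant, to be fixed in Step 4. Choose the largest $r\le r_0$ such that
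\begin{equation}\label{choice}
|q_1|r^2+|q_2|r^4\le1 .
\end{equation}
If $r=r_0$, the interval $[r,2]$ contributes $O(1)$. Otherwise equality holds in \eqref{choice}.

Put $G_1(s)=e^{s\tau(1)}H(s)$. Since $|G(i\omega)-G_1(i\omega)|\le\omega$, we may replace $G$ by $G_1$ on $[r,2]$ at a cost $O(1)$. The phase of $G_1$ has derivative $\tau(1)-\tau(\omega)$. By \eqref{ph} and \eqref{am} with $R=1$, Lemma \ref{block} applies with $Q=Q_1$ on each interval $[2^jr,2^{j+1}r]\subset(0,1/2]$, $j\ge0$. There $\beta\ge4^j$, so the contributions are $O(4^{-j/3})$. The rest of $[r,2]$ lies in $[1/4,2]$. In all cases $[r,2]$ contributes $O(1)$.

\emph{Step 4: the arc.} Let $s=re^{i\vartheta}$ and $c=\cos\vartheta\in[0,1]$. Since $|G(s)|\le e|G_1(s)|$ and $|G_1(ir)|\le1$, it remains to bound $\log|G_1(s)/G_1(ir)|$ from above. From $|H(s)|^2=H(s)H(\bar s)$, this quantity equals $\sum_\zeta T_\zeta$, where
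\[
T_\zeta=\frac\epsilon2\log|1-\epsilon ck_\zeta|+cr\tau_\zeta(1),\qquad k_\zeta=\frac{2r\zeta}{\zeta^2+r^2}.
\]
We have $T_0=0$. For $\zeta\ne0$, $k_\zeta\in S_{\pi/6}$ and $|k_\zeta|\le2/\sqrt3$.

Consider first $0<|\zeta|\le1$. By \eqref{drop}, $r(\tau_\zeta(r)-\tau_\zeta(1))\gtrsim|k_\zeta|$. Hence there is an absolute $k_*>0$ such that
\[
T_\zeta=-cr(\tau_\zeta(r)-\tau_\zeta(1))+O(c^2|k_\zeta|^2)\le0\qquad\text{if }|k_\zeta|\le k_* .
\]
If $|k_\zeta|>k_*$, we use
\[
|1-ck_\zeta|^2\le1-c|k_\zeta|/\sqrt3,\qquad |1+ck_\zeta|\ge1+\tfrac{\sqrt3}2c|k_\zeta|,\qquad \tau_\zeta(1)\le1 .
\]
They give $T_\zeta\le c(r-c_*)$ with an absolute $c_*>0$. So again $T_\zeta\le0$, provided that $r_0\le c_*$.

For the remaining $\zeta$, expand $\log(1-\epsilon s/\zeta)$ and use conjugate symmetry:
\[
\sum_{|\zeta|>1}T_\zeta=\sum_{|\zeta|>1}\Big(cr\tau_\zeta(1)-\sum_{l\ge1}\frac{\epsilon^{l+1}}l\Re(\zeta^{-l})\Re\big(s^l-(ir)^l\big)\Big).
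\]
By \eqref{choice}, the terms with $l=2$ and $l=4$ have total $O(1)$. Put $\delta_\zeta=\tau_\zeta(0)-\tau_\zeta(1)$. Since $|\Re(s^l-(ir)^l)|\le\frac\pi2lcr^l$, the other terms belonging to $\zeta$ add up to
\begin{equation}\label{far}
-cr\delta_\zeta+O\big(cr^3(|\Re\zeta^{-3}|+|\zeta|^{-5})\big).
\end{equation}
Now $\delta_\zeta=\Re\zeta^{-3}+O(|\zeta|^{-5})$, and $\delta_\zeta\gtrsim|\zeta|^{-5}$ by \eqref{drop}. Thus $|\Re\zeta^{-3}|+|\zeta|^{-5}\lesssim\delta_\zeta$, and \eqref{far} is nonpositive if $r_0$ is small enough. So $|G|\lesssim1$ on the arc, and the lemma follows from \eqref{contour}.
\end{proof}

\begin{theorem}\label{sec}
There is an absolute constant $C$ with the following property. If $\W(A)\subset S_{\pi/6}$ and $-s_j\in S_{\pi/6}\cup\{0\}$ for all $j$, then
\[
\sup_{t\ge0}\|E(t)\|_F\le C\eta_0\le C\eta .
\]
\end{theorem}
\begin{proof}
Let $\lambda\in\W(A)$, so that $|\lambda|\ge\mu>0$. The functions
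\[
H_1(s)=\frac{s^2H(s)}{(s+\lambda)(s+\bar\lambda)},\qquad
H_2(s)=\frac{|\lambda|sH(s)}{(s+\lambda)(s+\bar\lambda)}
\]
satisfy the hypotheses of Lemma \ref{sector}, and $F_t(\lambda)=u_{H_1}(t)+(\bar\lambda/|\lambda|)u_{H_2}(t)$. By \eqref{mod},
\[
|H_j(i\omega)|\le\frac2{\sqrt3}\,\frac{|\omega|\,|H(i\omega)|}{|\mu+i\omega|},\qquad j=1,2.
\]
Hence $|F_t(\lambda)|\,\|Z\|_F\lesssim\eta_0$ on $\W(A)$. Lemma \ref{rep} and the Crouzeix--Palencia inequality complete the proof.
\end{proof}

\subsection{Arbitrary shifts}
Without a restriction on the location of the shifts, a logarithmic factor suffices. We combine integration by parts with Spijker's inequality, as in the proof of the Kreiss matrix theorem \cite{LT,Sp}.

\begin{theorem}\label{acc}
If $\mu\ge0$ and $\|H\|_\infty<\infty$, then
\[
\sup_{t\ge0}\|E(t)\|_F\le\Big(\frac12+\frac{e+\log(\pi N+2)}\pi\Big)\eta .
\]
\end{theorem}
\begin{proof}
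Fix $t>0$. The entire function $F_t$ is bounded on the right half-plane. By Lemma \ref{rep}, von Neumann's inequality and the maximum principle, it suffices to estimate $F_t(i\xi)$ for real $\xi$. Put $\widetilde H(s)=H(s-i\xi)/\|H\|_\infty$. Then $|\widetilde H|\le1$ for $\Re s\ge0$, and
\[
\frac{|F_t(i\xi)|}{\|H\|_\infty}=\Big|\frac1{2\pi i}\int e^{st}\widetilde H(s)\frac{ds}s\Big|.
\]
The path is the imaginary axis, indented to the right along $|s|=1/t$.

Since $e^x\le1+(e-1)x$ on $[0,1]$, the indentation contributes at most $\frac12+\frac{e-1}\pi$. Let $R=(\pi N+2)/t$. The segments $1/t\le|s|\le R$ contribute at most $\pi^{-1}\log(Rt)$. After integration by parts, the two tails contribute at most
\[
\frac1{2\pi t}\Big(\frac4R+\frac1R\int_\R|\widetilde H'(i\omega)|\,d\omega\Big)\le\frac{4+2\pi N}{2\pi tR}=\frac1\pi .\qedhere
\]
\end{proof}

\section{Examples and optimality}
For a class of matrices and shifts, let $C_m$ be the supremum of $\sup_t\|E(t)\|_F/\eta$ over all data in the class with $m$ shifts and $0<\eta<\infty$. The sizes $n$ and $p$ are arbitrary. Thus $C_m$ is the best factor to insert in \eqref{old}.

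\subsection{From rational functions to matrices}
\begin{lemma}\label{realize}
Let $0\le\alpha<\pi/2$. Let $H_*\not\equiv0$ be a real rational function with poles in $-S_\alpha$, numerator degree $k\le m$ and denominator degree $d\in[k,k+m]$. For $t>0$ and $\varepsilon>0$, there are data with $\W(A)\subset S_\alpha$ and $0<\eta<\infty$ such that
\[
\frac{\|E(t)\|_F}\eta\ge\frac{|u_{H_*}(t)|}{\|H_*\|_\infty}-\varepsilon .
\]
The shifts are the negatives of the zeros of $H_*$, together with $m-k$ negative numbers. If $\alpha=0$, then $A$ is symmetric positive definite.
\end{lemma}
\begin{proof}
Multiply $H_*$ by
\[
\Big(\frac{1-\delta s}{1+\delta s}\Big)^{m-k}(1+\delta s)^{-(m+k-d)},\qquad\delta>0.
\]
This does not increase the norm. It convolves the step response with a measure of mass $1$ and fixed total variation that concentrates at $0$ as $\delta\to0$. We may therefore assume that $H_*(s)$ is a multiple of $q(-s)/\chi_*(-s)$, with monic polynomials of degrees $m$ and $N$. After a small perturbation within $S_\alpha$, the zeros of $\chi_*$ are simple and distinct from those of $q$.

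Choose a real normal matrix $T$ with characteristic polynomial $\chi_*$. It has a real cyclic vector, so after an orthogonal similarity it is unreduced upper Hessenberg. For a new parameter $\delta>0$ set
\[
A=\begin{pmatrix}T&0\\0&0\end{pmatrix}+\delta(e_N+e_{N+1})(e_N+e_{N+1})^T,\qquad V=q(A)e_1 .
\]
Then $\W(A)\subset S_\alpha$, and $A$ is symmetric if $\alpha=0$. The eigenvalues of $A$ are nonzero and tend to $0$ and to the zeros of $\chi_*$. Hence $q(A)$ is invertible for small $\delta$.

Since $A$ is unreduced upper Hessenberg, $\mathcal K=\operatorname{span}\{e_1,\dots,e_N\}$ and $Z$ is a nonzero multiple of $e_{N+1}$. As $\delta\to0$, we have $\chi\to\chi_*$, and the limit of $A$ annihilates $e_{N+1}$. By Lemma \ref{rep},
\[
\frac{\|E(t)\|_F}\eta=\frac{\|F_t(A)e_{N+1}\|}{\|H\|_\infty}\longrightarrow\frac{|u_{H_*}(t)|}{\|H_*\|_\infty}.\qedhere
\]
\end{proof}

We also need a lower bound for step responses. Let $H$ be real and proper with poles in $\Re s<0$, and extend $u_H$ by zero to $t<0$. Convolve it with the Fej\'er probability density, whose Fourier transform is $(1-|\omega|/K)_+$. Fourier inversion gives, for all $t$ and $K>0$,
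\begin{equation}\label{fejer}
\sup|u_H|\ge\frac1\pi\int_0^K\Big(1-\frac\omega K\Big)\Im\big(e^{i\omega t}H(i\omega)\big)\frac{d\omega}\omega-\frac{|H(0)|}2 .
\end{equation}

\subsection{Three examples}
\noindent{\bf Example 1.} Let $H(s)=(1+\frac43s)/(1+s)^2$. Then
\[
|H(i\omega)|^2=\frac{1+\frac{16}9\omega^2}{(1+\omega^2)^2}\le1,\qquad u_H(t)=1-e^{-t}+\tfrac13te^{-t}.
\]
Thus $\|H\|_\infty=1$, while $u_H(4)=1+e^{-4}/3$.

\medskip
\noindent{\bf Example 2.} This example is modelled on Landau's bounded analytic functions with logarithmically large partial sums \cite{La}. For an integer $l\ge3$, define a $2\pi$-periodic function by
\[
\Theta(x)=i\operatorname{sgn}(x)\exp\big(-il(2\tan(x/2)-x)\big),\qquad|x|<\pi .
\]
Let $\Theta_l$ be its Fej\'er mean of degree $l$. Then $|\Theta_l|\le1$, and its Fourier coefficients are real. The formula
\[
H(i\omega)=e^{-ilx}\Theta_l(x),\qquad\omega=\tan(x/2),
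\]
defines a real polynomial $H$ of degree at most $2l$ in $(1-s)/(1+s)$. Its only pole is $-1$, and $\|H\|_\infty\le1$.

For $0<x\le1$ and $|y|<d\le x$ we have $|\Theta(x+y)-\Theta(x)|=O(lx^2d)$. The Fej\'er kernel has mass $O(1/(ld))$ outside $(-d,d)$. Taking $d=\min\{x,1/(lx)\}$, we find
\[
e^{2il\omega}H(i\omega)=i+O\Big(\omega+\frac1{l\omega}\Big),\qquad0<\omega\le\tfrac12 .
\]
For $\omega\le1/l$, the imaginary part of the left-hand side is $O(l\omega)$, by Bernstein's inequality and because $H(0)$ is real. Now \eqref{fejer} with $t=2l$ and $K=1/2$ gives
\[
\sup|u_H|\ge\pi^{-1}\log l-O(1).
\]

\medskip
\noindent{\bf Example 3.} Fix $\pi/6<\alpha<\pi/2$ and put $b=2\alpha/\pi\in(\frac13,1)$. In this example the implied constants depend on $\alpha$. We place zeros on the boundary of $S_\alpha$, spaced like the zeros of a Mittag-Leffler function:
\[
H(s)=\prod_{j=1}^l\frac{(\zeta_j-s)(\bar\zeta_j-s)}{(\zeta_j+s)(\bar\zeta_j+s)},\qquad\zeta_j=(j-\tfrac14)^be^{i\alpha}.
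\]
Then $\|H\|_\infty=1$. Take $t=4\cos\alpha\int_0^lx^{-b}dx$, and let
\[
\phi(y)=\arg(1-y^2+2iy\cos\alpha),\qquad f(x)=\phi(\omega x^{-b}).
\]
We have $e^{i\omega t}H(i\omega)=e^{i\psi(\omega)}$ with $\psi(\omega)=t\omega-2\sum_{j=1}^lf(j-\frac14)$.

The function $\phi_0(y)=\phi(y)-2y\cos\alpha$ is $O(\min\{y,y^3\})$. Moreover $\sum_j|\zeta_j|^{-3}$ and $\int_0^lx^{-b}dx-\sum_j|\zeta_j|^{-1}$ are bounded independently of $l$. Hence $\psi(\omega)=O(\omega)$ for $\omega\le1$.

To treat $\omega\ge1$, put $\zeta=e^{i\alpha}$. A substitution and an integration by parts give
\begin{equation}\label{vanish}
\int_0^\infty\phi_0(\omega x^{-b})\,dx=-2\omega^{1/b}\Re\int_0^\infty\frac{y^{2-1/b}\,dy}{\zeta(\zeta^2+y^2)}=0 .
\end{equation}
Indeed, the last integral converges because $1<1/b<3$. By scaling and analytic continuation in $\zeta$, it is a real multiple of $\zeta^{-1/b}=-i$.

Next, $f(x)=\pi-\phi(x^b/\omega)$, and $\phi'(y)$ and $y\phi''(y)$ are bounded. So $f'=O(x^{b-1}/\omega)$ and $f''=O(x^{b-2}/\omega)$. Euler's summation formula yields
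\[
\sum_{j=1}^lf(j-\tfrac14)-\int_0^lf\,dx=\int_0^l\big(x-\lfloor x+\tfrac14\rfloor\big)f'(x)\,dx=\frac{f(l)-\pi}4+O(1/\omega).
\]
Here we subtracted the mean $\frac14$ of the periodic factor, estimated the remainder directly on $[0,1]$, and integrated it by parts on $[1,l]$. Together with \eqref{vanish}, this gives
\[
\psi(\omega)=\frac\pi2-\frac{f(l)}2+2\int_l^\infty\phi_0(\omega x^{-b})\,dx+O(1/\omega)
=\frac\pi2+O\big(\omega l^{-b}+\omega^3l^{1-3b}+1/\omega\big).
\]
With $K=l^{b-1/3}$, the error is $O(\omega/K+1/\omega)$ on $[1,K]$. By \eqref{fejer},
\[
\sup|u_H|\ge\pi^{-1}(b-\tfrac13)\log l-O(1).
\]

\subsection{The best constants}
\begin{theorem}\label{best}
For real data and shifts closed under conjugation, the following statements hold.
\begin{enumerate}
\item For symmetric positive definite matrices and real shifts outside the spectral interval, $C_m=1$ for every $m$.
\item Inequality \eqref{old} fails for a symmetric positive definite matrix of order $3$, with $m=1$ and $s_1=3/4$.
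\item For matrices with positive definite symmetric part and arbitrary shifts, $C_m=\pi^{-1}\log m+O(1)$. The same is true for the subclass of symmetric matrices.
\item Let $0\le\alpha<\pi/2$, and consider the class where $\W(A)\subset S_\alpha$ and all $-s_j\in S_\alpha$. Then $\sup_mC_m<\infty$ if and only if $\alpha\le\pi/6$. For $\alpha>\pi/6$,
\[
\frac1\pi\Big(\frac{2\alpha}\pi-\frac13\Big)\log m-O_\alpha(1)\le C_m\le\frac1\pi\log m+O(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{sym}, \ref{sec} and \ref{acc}. The lower bounds follow from Lemma \ref{realize}. For the first statement use $H_*(s)=1/(1+s)$, whose step response tends to $1$. For the other three use Examples 1, 2 and 3, respectively, with $l=\lfloor m/2\rfloor$ and $m$ large in the last two.
\end{proof}

\section{Conclusion}
For real data with shifts closed under conjugation, the validity of \eqref{old} depends on the location of the shifts and of the numerical range. For symmetric positive definite matrices and real shifts outside the spectral interval, it holds in the stronger form \eqref{new}. When the numerical range and the negatives of the shifts lie in $S_\alpha$, it holds with a factor independent of $m$ exactly when $\alpha\le\pi/6$. For arbitrary shifts and a positive definite symmetric part, the factor $\pi^{-1}\log m+O(1)$ is necessary and sufficient. We have not determined the best constant in Theorem \ref{sec}, nor the coefficient of $\log m$ for $\pi/6<\alpha<\pi/2$.

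\end{document}
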